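# Principal components of a hyper inverse Wishart matrix

Claude

*Autonomous unpublished manuscript*

## Summary

Under a hyper inverse Wishart distribution the marginal law of each variance is the same for every graph. We ask how the graph affects the leading principal components when the number $p$ of variables is large, the scale matrix is the identity and the shape parameter $\delta>2$ is fixed. For any sequence of decomposable graphs, the largest eigenvalues divided by $p$ are shown to have the same joint limit as for the inverse Wishart distribution if and only if the expected proportion of pairs of vertices joined by a directed path, in a uniformly random acyclic orientation, tends to one. For band graphs of width $b$ we find the limit in every regime. It is the inverse Wishart limit if $p/b^2\to0$. If $p/b^2$ has a finite positive limit, it is a different law, determined by the time averages of a matrix diffusion. If $p/b^2\to\infty$, the largest eigenvalues converge, under an explicit normalisation, to a Poisson process, and their eigenvectors concentrate on intervals of length $O(b^2)$.

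*Some key words*: Acyclic orientation; Cholesky decomposition; Decomposable graph; Hard edge; Matrix diffusion; Poisson process; Random band matrix.

## 1. Introduction

The hyper inverse Wishart distribution of Dawid & Lauritzen (1993) is the usual prior for the covariance matrix $\Sigma$ of a decomposable Gaussian graphical model. Its standard form $\mathrm{HIW}_{\mathcal G}(\delta,I)$ is a common default, and with band graphs it is used for estimating large precision matrices (Banerjee & Ghosal, 2014).

For the complete graph on $p$ vertices the spectrum of $\Sigma$ is well understood. The largest eigenvalues are of order $p$, and their rescaled reciprocals converge to the hard edge process of random matrix theory (Forrester, 1993; Ramírez & Rider, 2009). A few principal components, spread over all the variables, therefore carry most of the variance. For the graph with no edges the principal components are the individual variables. Yet in both cases, and for every decomposable graph, each variance is distributed as $1/\chi^2_\delta$.

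In this paper we ask which graphs preserve the principal components of the inverse Wishart distribution, and what replaces them when a band graph does not. Our tool is the decomposition of a hyper inverse Wishart matrix into independent normal and chi-squared variables due to Roverato (2000), and especially the fact that it holds for every perfect numbering of the vertices. Throughout, the scale matrix is the identity and $\delta>2$ is fixed, so that $\Sigma$ has a finite mean.

For general decomposable graphs we obtain a necessary and sufficient condition, which does not involve $\delta$. The inverse Wishart limit holds exactly when two random vertices are comparable, with probability tending to one, in a uniformly random acyclic orientation of the graph. For band graphs of width $b$ this means $b^2/p\to\infty$. We also determine the limit of the largest eigenvalues when $b^2$ is proportional to $p$ and when $b^2/p\to0$. The three regimes leave no gap.

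A transition at $b^2\asymp p$ was predicted by Fyodorov & Mirlin (1991) for the bulk spectrum of band matrices with independent entries. For such matrices, delocalisation for $b\ge p^{1/2+\epsilon}$ was proved by Yau & Yin (2025) and Erdős & Riabov (2025), localisation by Drogin (2025), and Poisson statistics for Gaussian entries and $b^2\ll p/\log p$ by Fan & Zou (2026). The critical scale is studied for Gaussian ensembles by Shcherbina (2020) and Ghosal & Remy (2026). At the soft edge the threshold is instead $b\asymp p^{5/6}$ (Sodin, 2010). These results do not apply to the band matrix $\Sigma^{-1}$, which has dependent entries and which we study at its hard edge. We know of no earlier limit theorem for the leading principal components of a hyper inverse Wishart matrix on general decomposable graphs or on bands of growing width.

Notation and preliminary results are collected in § 2. In § 3 we relate the dependence between non-adjacent vertices to acyclic orientations, and § 4 contains the criterion for general graphs. Band graphs with $p=O(b^2)$ are treated in § 5, and narrower bands in § 6.

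## 2. Background

### 2·1. *Decomposable graphs and the Cholesky factor*

Let $\mathcal G$ be a decomposable graph with vertex set $V=\{1,\ldots,p\}$. The numbering is perfect if, for each $i$, the set $\mathrm{pa}(i)$ of neighbours $j<i$ is complete. We put $\nu_i=|\mathrm{pa}(i)|$. Any complete set can be placed first in some perfect numbering (Lauritzen, 1996, § 2.1).

We write $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,I)$ if $K=\Sigma^{-1}$ has density proportional to $|K|^{(\delta-2)/2}\exp\{-\operatorname{tr}(K)/2\}$ on the cone $M^+(\mathcal G)$ of positive definite matrices with zeros at the missing edges. For the complete graph on $k$ vertices this is the inverse Wishart distribution $\mathrm{IW}_k(\delta,I)$. We set
$$\theta=\delta-2>0,\qquad a=\delta/2>1 .$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>p$, and $u_1,u_2,\ldots$ are corresponding orthonormal eigenvectors. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\rightsquigarrow$ denotes convergence in distribution.

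**Theorem 1** (Roverato, 2000, Theorem 3). *Let $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,I)$. For any perfect numbering write $\Sigma^{-1}=\Psi^{\mathrm T}\Psi$, with $\Psi$ lower triangular with positive diagonal. Then $\psi_{ii}^2\sim\chi^2_{\delta+\nu_i}$ and $\psi_{ij}\sim N(0,1)$ for $j\in\mathrm{pa}(i)$. These variables are independent, and all other entries vanish.*

Roverato uses the reverse order. He states the result for integer $\delta$, but his change of variables is valid for real $\delta$.

We need two consequences. First, if a set of vertices can be placed first in a perfect numbering, the corresponding submatrix of $\Sigma$ is standard hyper inverse Wishart for the induced graph. Secondly, placing the vertex $i$ first shows that $\sigma_{ii}\sim1/\chi^2_\delta$ and that, with $v=\Sigma e_i/\sigma_{ii}$,
$$\sigma_{ii}\ \perp\!\!\!\perp\ \bigl(v,\ \Sigma-\sigma_{ii}vv^{\mathrm T}\bigr).\tag{1}$$
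Indeed, the right-hand side does not involve the first row of $\Psi$.

### 2·2. *The predictive distribution*

Fix $k\ge1$, let $Z$ be a $p\times k$ standard normal matrix independent of $\Sigma$, and put $X=\Psi^{-1}Z$. Given $\Sigma$, the columns of $X$ are independent $N_p(0,\Sigma)$ vectors. Let $X_i\in\mathbb R^k$ be the transpose of the $i$th row, and define
$$Y_i=X_iX_i^{\mathrm T},\qquad W=\frac1p\sum_{i=1}^pY_i,\qquad H_i=\frac{I+\sum_{j\in\mathrm{pa}(i)}Y_j}{\theta+\nu_i},\qquad \bar H=\frac1p\sum_{i=1}^pH_i .$$
Let $\mathcal F_i$ be generated by the first $i$ rows of $\Psi$ and $Z$. Given $\mathcal F_{i-1}$, the vector $\psi_{ii}X_i=Z_i-\sum_{j\in\mathrm{pa}(i)}\psi_{ij}X_j$ is normal with covariance $(\theta+\nu_i)H_i$. Hence
$$Y_i=H_i^{1/2}\xi_iH_i^{1/2},\qquad \xi_i=(\theta+\nu_i)\,\zeta_i\zeta_i^{\mathrm T}/\psi_{ii}^2,\tag{2}$$
where $\zeta_i\sim N_k(0,I)$, $\psi_{ii}$ and $\mathcal F_{i-1}$ are independent. In particular $E(\xi_i)=I$ and $E(Y_i\mid\mathcal F_{i-1})=H_i$.

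For a complete set $Q$, the matrix $X_Q$ has a matrix $t$ distribution. Its rows may be represented as independent $N_k(0,C)$ vectors given a matrix $C\sim\mathrm{IW}_k(\delta,I)$ (Dawid, 1981). For $Q=\mathrm{pa}(i)$ this representation gives $H_i=E(C\mid X_Q)$, so that for convex $f$
$$Ef(\bar H)\le\frac1p\sum_iEf(H_i)\le Ef(C).\tag{3}$$

The $Y_i$ have a common distribution, with mean $I/\theta$. The variables $Y_i$, $H_i$, $W$ and $\bar H$ are therefore uniformly integrable over all graphs. For constants $|f_i|\le1$ we have, uniformly over graphs as $p\to\infty$,
$$E\Bigl\|\frac1p\sum_if_i(Y_i-H_i)\Bigr\|_F\to0.\tag{4}$$
To see this, truncate $Y_i$ at norm $c$. Orthogonality of martingale differences then gives the bound $cp^{-1/2}+2E(\|Y_1\|_F;\|Y_1\|_F>c)$.

### 2·3. *The inverse Wishart limit*

The large eigenvalues of $\Sigma$ can be recovered from the $k\times k$ matrices $W$. Let $\Omega$ be the set of sequences $\omega=(t;l_1,l_2,\ldots)$ with $l_1\ge l_2\ge\cdots\ge0$ and $\sum l_j\le t<\infty$, under the product topology. The sets $\{t\le c\}$ are compact. For a random element $\omega$ define
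$$S_k(\omega)=\sum_jl_jg_jg_j^{\mathrm T}+\Bigl(t-\sum_jl_j\Bigr)I_k ,$$
where the $g_j$ consist of the first $k$ terms of independent standard normal sequences, independent of $\omega$. If $\omega_p=p^{-1}(\operatorname{tr}\Sigma;\lambda_1,\lambda_2,\ldots)$, then $W$ has the distribution of $S_k(\omega_p)$.

The next lemma is a real, positive semidefinite version of results of Olshanski & Vershik (1996). A short proof is included in the Appendix.

**Lemma 1.** (i) *If $\omega_n\rightsquigarrow\omega$, then $S_k(\omega_n)\rightsquigarrow S_k(\omega)$ for every $k$.*

(ii) *The laws of $S_k(\omega)$, for $k\ge1$, determine the law of $\omega$. If $S_k(\omega_n)$ converges in distribution for every $k$, then so does $\omega_n$.*

(iii) *As $k\to\infty$, the $j$th largest eigenvalue of $S_k(\omega)/k$ tends to $l_j$ almost surely.*

If the limit satisfies $t=\sum l_j$ almost surely, then convergence in $\Omega$ implies convergence in distribution of $(l_j)$ in $\ell^1$, by Skorokhod's representation and Scheffé's lemma. To verify this condition we use the inequality
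$$\sum_{j>|\mathcal A|}\lambda_j\le\sum_i\sigma_{ii\mid\mathcal A},\qquad \sigma_{ii\mid\mathcal A}=\sigma_{ii}-\Sigma_{i\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}\Sigma_{\mathcal Ai},\tag{5}$$
valid for every $\mathcal A\subseteq V$. It holds because $\Sigma$ dominates $\Sigma_{V\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}\Sigma_{\mathcal AV}$, which has rank $|\mathcal A|$.

For complete graphs $W\rightsquigarrow C$ by the law of large numbers. Thus $\omega_p\rightsquigarrow\omega^0=(t;\Lambda^0_1,\Lambda^0_2,\ldots)$, where $S_k(\omega^0)\sim\mathrm{IW}_k(\delta,I)$. Since $E\sigma_{ii\mid\mathcal A}\le1/(\theta+|\mathcal A|)$, inequality (5) and Fatou's lemma give $t=\sum\Lambda_j^0$. This sum has mean $ES_1(\omega^0)=1/\theta$. Every $\Lambda^0_j$ is positive, because every $S_k(\omega^0)$ is nonsingular.

We call $\Lambda^0$ the inverse Wishart limit. Up to scale, the reciprocals of its terms form the real hard edge process. Assiotis (2019) gives the corresponding description in the complex case.

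## 3. Non-adjacent vertices and acyclic orientations

Two vertices are comparable in an acyclic orientation of $\mathcal G$ if a directed path leads from one to the other. Let $\kappa(\mathcal G)$ be the probability that a uniformly chosen pair of distinct vertices is comparable in an independent, uniformly chosen acyclic orientation.

For $\alpha>0$, let $R^\alpha=\{r^\alpha_{ij}\}$ be the unique matrix with inverse in $M^+(\mathcal G)$ that equals $1+\alpha$ on the diagonal and $1$ on the edges (Dempster, 1972). For a normal vector with this covariance, the regression of coordinate $j$ on its predecessors in a perfect numbering gives each parent the coefficient $1/(\alpha+\nu_j)$. Therefore, in every perfect numbering,
$$r^\alpha_{ij}=\frac1{\alpha+\nu_j}\sum_{h\in\mathrm{pa}(j)}r^\alpha_{ih}\qquad(i<j).\tag{6}$$

**Proposition 1.** *Let $i\ne j$. Then $0\le r_{ij}^\alpha\le1$, and $r^1_{ij}$ is the probability that $i$ and $j$ are comparable in a uniformly random acyclic orientation. For $\alpha\le\beta$,*
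$$1-r^\alpha_{ij}\le1-r^\beta_{ij}\le(\beta/\alpha)(1-r^\alpha_{ij}).\tag{7}$$

*Proof.* All the claims are clear for adjacent vertices. For non-adjacent $i<j$, equation (6) reads
$$1-r^\alpha_{ij}=\frac{\alpha+\sum_{h\in\mathrm{pa}(j)}(1-r^\alpha_{ih})}{\alpha+\nu_j},$$
and the inequalities follow by induction on $j$.

An acyclic orientation on $\{1,\ldots,j-1\}$ orders $\mathrm{pa}(j)$ linearly. Its acyclic extensions to $j$ correspond to the $\nu_j+1$ positions for $j$ in this order. They create no new comparability among earlier vertices, because $\mathrm{pa}(j)$ is complete. A uniform acyclic orientation is thus obtained by choosing the positions independently and uniformly.

Let $i<j$ be non-adjacent. The parents of $j$ from which $i$ can be reached form an initial segment of the order, of size $m_1$ say. Those reachable from $i$ form a final segment, of size $m_2$. Exactly $m_1+m_2$ positions make $j$ comparable with $i$. Taking expectations, we see that the comparability probabilities satisfy (6) with $\alpha=1$. □

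Hence $\kappa(\mathcal G)$ is easily computed from (6). From now on $r_{ij}=r_{ij}^\theta$. By (7), as $p\to\infty$,
$$\kappa(\mathcal G)\to1\quad\text{if and only if}\quad p^{-2}\sum_{i,j}r_{ij}\to1 .\tag{8}$$
The same numbers govern the predictive distribution.

**Proposition 2.** *For every complete set $Q$ there are constants $w_{ih}\ge0$ such that, for all $i\in V$ and $j\in Q$,*
$$E(Y_i\mid X_Q)-\frac I\theta=\sum_{h\in Q}w_{ih}\Bigl(Y_h-\frac I\theta\Bigr),\qquad r_{ij}=\theta w_{ij}+\sum_{h\in Q}w_{ih}.$$

*Proof.* Choose a perfect numbering that starts with $Q$. Every solution of the recursion
$$f_i=\frac{1}{\theta+\nu_i}\sum_{h\in\mathrm{pa}(i)}f_h\qquad(i\notin Q)$$
has the form $f_i=\sum_{h\in Q}w_{ih}f_h$, with fixed coefficients $w_{ih}\ge0$. By (2), $f_i=E(Y_i\mid X_Q)-I/\theta$ is a solution. By (6), so is $f_i=r_{ij}$ for $j\in Q$. □

## 4. General decomposable graphs

In this section $\mathcal G$ runs through any sequence of decomposable graphs with $p\to\infty$. The sequence $\omega_p$ is tight, since $E(\operatorname{tr}\Sigma)/p=1/\theta$. We first show that the complete graph is asymptotically extremal.

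**Proposition 3.** *For every $m$, $\limsup E(\lambda_1+\cdots+\lambda_m)/p\le E(\Lambda_1^0+\cdots+\Lambda^0_m)$.*

*Proof.* The variables $\operatorname{tr}(\Sigma)/p$ are averages of identically distributed integrable variables, and so are uniformly integrable. It therefore suffices to bound $E(l_1+\cdots+l_m)$ for a subsequential limit $\omega$ of $\omega_p$.

Let $f$ be $1/k$ times the sum of the $m$ largest eigenvalues of a $k\times k$ symmetric matrix. This function is convex and Lipschitz, so (3), (4) and Lemma 1(i) give $Ef\{S_k(\omega)\}\le Ef(C)$. Now let $k\to\infty$. On the left use Lemma 1(iii) and Fatou's lemma, and on the right use § 2·3 and uniform integrability. □

**Theorem 2.** *Let $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,I)$, where $\delta>2$ is fixed, $\mathcal G$ is decomposable and $p\to\infty$. The following are equivalent:*

(i) *$(\lambda_1,\ldots,\lambda_m)/p\rightsquigarrow(\Lambda^0_1,\ldots,\Lambda^0_m)$ for every $m$;*

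(ii) *$x^{\mathrm T}x/p\rightsquigarrow1/\chi^2_\delta$, where $x\mid\Sigma\sim N_p(0,\Sigma)$;*

(iii) *$\kappa(\mathcal G)\to1$.*

*When they hold, $(\lambda_j/p)_{j\ge1}\rightsquigarrow\Lambda^0$ in $\ell^1$. Moreover, for each fixed $j$ and any nonrandom sets $\mathcal A\subseteq V$, the difference $\sum_{i\in\mathcal A}u_j(i)^2-|\mathcal A|/p$ tends to zero in probability.*

*Proof.* Assume (i). Any subsequential limit of $\omega_p$ has $(l_j)$ distributed as $\Lambda^0$, and $E(t)\le1/\theta=E\sum l_j$. Hence $t=\sum l_j$ and $\omega_p\rightsquigarrow\omega^0$. This gives convergence in $\ell^1$, and Lemma 1(i) with $k=1$ gives (ii).

Assume (ii), and take $k=1$. Let $\phi(y)=e^{-y}$, and let $J$ be an independent uniform vertex. By (4), $E\phi(\bar H)\to E\phi(C)$, so both gaps in
$$E\phi(\bar H)\le E\phi(H_J)\le E\phi(C)$$
tend to zero. The number $E\phi(H_i)$ depends only on $\nu_i$, and is strictly less than $E\phi(C)$ by Jensen's inequality. The second gap therefore shows that $\nu_J\to\infty$ in probability.

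The first gap is the expectation of
$$\phi(H_J)-\phi(\bar H)-\phi'(\bar H)(H_J-\bar H)\ \ge\ \tfrac12e^{-\max(H_J,\bar H)}(H_J-\bar H)^2 .$$
By tightness, $H_J-\bar H\to0$ in probability. Uniform integrability and (4) then yield
$$E|H_J-W|\to0.\tag{9}$$
Put $c=\operatorname{cov}\{Y_1,\phi(Y_1)\}<0$. Proposition 2 with $Q=\{j\}$ gives $\operatorname{cov}\{Y_i,\phi(Y_j)\}=cr_{ij}/(1+\theta)$. Since $r_{hj}=1$ for $h\in\mathrm{pa}(j)$,
$$E\{(W-H_J)\phi(Y_J)\}=\frac c{1+\theta}\Bigl\{\frac1{p^2}\sum_{i,j}r_{ij}-E\Bigl(\frac{\nu_J}{\theta+\nu_J}\Bigr)\Bigr\}.$$
The left-hand side tends to zero and the last expectation tends to one. Thus (iii) follows from (8).

Assume (iii), and fix $k$ and a perfect numbering. By (8), $\epsilon_p=p^{-2}\sum_{i<j}(1-r_{ij})\to0$. Among the last $\lfloor p\epsilon_p^{1/2}\rfloor+1$ vertices there is a vertex $j$ with $\sum_{i<j}(1-r_{ij})\le p\epsilon_p^{1/2}$. Put $n=j-1$, so that $n/p\to1$.

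Apply Proposition 2 with $Q=\mathrm{pa}(j)$, and write $w_h=n^{-1}\sum_{i\le n}w_{ih}$ and $w=\sum_{h\in Q}w_h$. For $h\in Q$,
$$\theta w_h+w=\frac1n\sum_{i\le n}r_{ih}\le1+\frac\theta n .\tag{10}$$
Summing the equality over $h$ and using (6), we find that $w=n^{-1}\sum_{i\le n}r_{ij}\to1$. The inequality then forces $\max_hw_h\to0$.

Let $W'=n^{-1}\sum_{i\le n}Y_i$, so that $E\|W-W'\|\to0$. The rows of $X_Q$ are conditionally independent given $C$, and the weights are uniformly small. Hence
$$E(W'\mid X_Q)=\sum_{h\in Q}w_hY_h+(1-w)I/\theta\ \rightsquigarrow\ C .$$
Take $f(S)=\exp\{-\operatorname{tr}(\Theta S)\}$ with $\Theta$ positive semidefinite. Jensen's inequality now gives $\liminf Ef(W)\ge Ef(C)$, while (3) and (4) give $\limsup Ef(W)\le Ef(C)$. Thus $W\rightsquigarrow C$ for every $k$, and (i) follows from Lemma 1.

It remains to treat the eigenvectors. Let $F$ be diagonal with entries $1_{\mathcal A}(i)-|\mathcal A|/p$, which sum to zero. By (4) and (9), $E|x^{\mathrm T}Fx|/p\to0$. Write $x=\sum_h\lambda_h^{1/2}z_hu_h$, with $z$ standard normal and independent of $\Sigma$. Then
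$$\operatorname{cov}\{x^{\mathrm T}Fx,\phi(z_j^2)\mid\Sigma\}=\lambda_j\,u_j^{\mathrm T}Fu_j\,\operatorname{cov}\{z_j^2,\phi(z_j^2)\}.$$
As $\phi$ is bounded, $\lambda_ju_j^{\mathrm T}Fu_j/p\to0$ in mean. The claim follows because $\lambda_j/p\rightsquigarrow\Lambda^0_j>0$. □

The number of edges does not decide the matter. Suppose that $m$ vertices are adjacent to all others and that there are no further edges. Then $r^1_{ij}=m/(m+1)$ for non-adjacent pairs, so the conditions hold however slowly $m\to\infty$. On the other hand, they fail for two cliques of equal size that meet in a separator of fixed size, although this graph is dense.

Some restriction on $\delta$ is needed. For $\delta<2$, a clique together with about $p/\log p$ isolated vertices has $\kappa(\mathcal G)\to1$, but its largest variance is at least of order $(p/\log p)^{2/\delta}$, so that $\lambda_1/p\to\infty$ in probability.

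## 5. Wide and critical band graphs

In the band graph of width $b$, where $1\le b<p$, the vertices $i$ and $j$ are adjacent when $0<|i-j|\le b$. The natural numbering is perfect. So is the numbering that runs from any vertex to the right end and then takes the remaining vertices from right to left. Hence the submatrix of $\Sigma$ on any interval is again standard hyper inverse Wishart. The natural unit of length is
$$N=b(b+1)/2 .$$

For $k=1$, recursion (2) is a stationary autoregressive conditionally heteroscedastic process with $t$ marginals, of the kind constructed by Pitt & Walker (2005). Nelson (1990) obtained diffusion limits for related processes of fixed order. Here the order $b$ diverges, and the limit for general $k$ is
$$dC_t=(I-\theta C_t)\,dt+C_t^{1/2}(dB_t+dB_t^{\mathrm T})C_t^{1/2},\qquad C_0\sim\mathrm{IW}_k(\delta,I),\tag{11}$$
where $B$ is a $k\times k$ matrix of independent standard Brownian motions, independent of $C_0$. Diffusions of this type were derived from a matrix Kesten recursion by Gautié et al. (2021); see also Rider & Valkó (2016). Put $\bar C_{k,\tau}=\tau^{-1}\int_0^\tau C_t\,dt$ for $\tau>0$, and $\bar C_{k,0}=C_0$.

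**Theorem 3.** *Let $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,I)$, where $\delta>2$ is fixed and $\mathcal G$ is the band graph of width $b$. Suppose that $p\to\infty$ and $p/N\to\tau\in[0,\infty)$. Then $(\lambda_j/p)_{j\ge1}\rightsquigarrow\Lambda^\tau$ in $\ell^1$, where $\Lambda^\tau$ has strictly positive terms. Its law is determined by the identities*
$$E\prod_{h=1}^k\prod_{j=1}^\infty(1+z_h\Lambda_j^\tau)^{-1/2}=E\exp\Bigl\{-\frac12\sum_{h=1}^kz_h(\bar C_{k,\tau})_{hh}\Bigr\}\qquad(k\ge1;\ z_1,\ldots,z_k\ge0).\tag{12}$$
*As $k\to\infty$, the ordered eigenvalues of $\bar C_{k,\tau}/k$ converge to $\Lambda^\tau$ in finite-dimensional distributions. The law of $\Lambda^\tau$ is that of the inverse Wishart limit if and only if $\tau=0$.*

The proof is given in the Appendix. It rests on an exact identity for a triangular moving average of the $Y_i$.

Because the convergence is in $\ell^1$, the proportion $\lambda_j/\operatorname{tr}\Sigma$ of variance explained by the $j$th component converges in distribution to $\Lambda^\tau_j/\sum_h\Lambda_h^\tau$.

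## 6. Narrow band graphs

When $p/N\to\infty$, a large eigenvalue is produced locally. By (1), if $\sigma_{ii}$ is exceptionally large, then near $i$ the matrix $\Sigma$ is close to $\sigma_{ii}vv^{\mathrm T}$, whose nonzero eigenvalue is $\sigma_{ii}v^{\mathrm T}v$. We therefore need the distribution of $v^{\mathrm T}v$, and this can be found exactly for every $b$.

The laws on intervals are consistent, so we may define $v_j=\sigma_{0j}/\sigma_{00}$ for all integers $j$. Put $D_b=\sum_jv_j^2$ and $m_b=E(D_b^{a-1})$.

**Proposition 4.** *Let $G_0\sim\chi^2_{\delta+1}$, $G_1,G_2\sim\chi^2_\delta$ and $z_{ih}\sim N(0,1)$ be independent. Put $y_0=1$ and $y_l=z_{0l}^2/G_0$ for $l\ge1$. Then $D_b$ has the distribution of*
$$\sum_{l=0}^{b-1}y_l\Bigl(1+\frac1{G_1}\sum_{h=0}^lz_{1h}^2+\frac1{G_2}\sum_{h=l}^{b-1}z_{2h}^2\Bigr).\tag{13}$$
*The variables $(D_b/N)^{a-1}$, for $b\ge1$, are uniformly integrable, and $m_b/N^{a-1}\to a/\Gamma(\delta)$ as $b\to\infty$.*

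**Theorem 4.** *Let $\Sigma\sim\mathrm{HIW}_{\mathcal G}(\delta,I)$, where $\delta>2$ is fixed and $\mathcal G$ is the band graph of width $b$. Suppose that $p/b^2\to\infty$, with $b$ bounded or not, and put*
$$s_p=\frac12\Bigl\{\frac{p\,m_b}{\Gamma(1+\delta/2)}\Bigr\}^{2/\delta}.$$
*Let $P_1<P_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Then, for every $m$,*
$$(\lambda_1,\ldots,\lambda_m)/s_p\rightsquigarrow(P_1^{-2/\delta},\ldots,P_m^{-2/\delta}).$$
*Moreover, for every $j$ and $\epsilon>0$ there is a constant $L$ with the following property. For all large $p$, with probability at least $1-\epsilon$, some interval $\mathcal A$ of at most $Lb^2$ vertices satisfies $\sum_{i\in\mathcal A}u_j(i)^2\ge1-\epsilon$.*

Both results are proved in the Appendix. In particular $\lambda_1/s_p$ has a Fréchet limit, and $\lambda_1/p\to0$ in probability. If also $b\to\infty$, the normalisation takes the closed form
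$$s_p\sim\frac{b^2}4\Bigl\{\frac{2p}{b^2\,\Gamma(\delta/2)\Gamma(\delta)}\Bigr\}^{2/\delta}.\tag{14}$$

**Corollary 1.** *Band graphs satisfy the conditions of Theorem 2 if and only if $b^2/p\to\infty$. Furthermore, in finite-dimensional distributions, $\Lambda^\tau\rightsquigarrow\Lambda^0$ as $\tau\to0$, while as $\tau\to\infty$*
$$2\{\Gamma(\delta/2)\Gamma(\delta)\}^{2/\delta}\,\tau^{1-2/\delta}\Lambda^\tau\rightsquigarrow(P_j^{-2/\delta})_{j\ge1}.$$

*Proof.* For the first claim, apply Theorems 3 and 4 along subsequences on which $p/N$ converges in $[0,\infty]$.

For the others, fix $m$ and let $\tau_n$ tend to zero or infinity. By Theorem 3 we can choose $b_n\to\infty$ and $p_n\sim\tau_nN_n$ so that the laws of the first $m$ terms of $(\lambda_j/p_n)$ and of $\Lambda^{\tau_n}$, after the stated rescaling, are within Prokhorov distance $1/n$. Now apply Theorem 3 with $\tau=0$, or Theorem 4 with (14), to this sequence of graphs. □

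## Appendix

### *Proofs*

*Proof of Lemma 1.* If $\Theta$ is positive semidefinite with eigenvalues $z_1,\ldots,z_k$, then
$$E\bigl[\exp\{-\tfrac12\operatorname{tr}\Theta S_k(\omega)\}\mid\omega\bigr]=\prod_{h=1}^k\Delta_\omega(z_h)^{-1/2},\qquad\Delta_\omega(z)=e^{tz}\prod_j(1+zl_j)e^{-zl_j}.$$
Since $l_j\le t/j$, the quantity $\Delta_\omega(z)$ is continuous in $\omega$. This proves (i).

The entire function $\Delta_\omega$ determines $\omega$, and $\Delta_\omega(z)\ge1+tz$ for $z\ge0$. By the Stone–Weierstrass theorem, the products $\prod_h\Delta_\omega(z_h)^{-1/2}$ with $z_h>0$ span a dense subspace of the continuous functions on $\Omega$ that vanish at infinity. Their expectations thus determine the law of $\omega$. Also $E(1+tz)^{-1/2}\ge E\exp\{-zS_1(\omega)/2\}$, so tightness of $S_1(\omega_n)$ implies tightness of $\omega_n$. Together with (i), this proves (ii).

For (iii), condition on $\omega$. By the strong law, the $m$ largest eigenvalues of $k^{-1}\sum_{j\le m}l_jg_jg_j^{\mathrm T}$ tend to $l_1,\ldots,l_m$. The rest of $S_k(\omega)/k$ has norm at most $t/k+\sum_{j>m}l_jg_j^{\mathrm T}g_j/k$, which tends to $\sum_{j>m}l_j$. Let $m\to\infty$. □

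*Proof of Theorem 3.* We first check that (11) is well posed. Its coefficients are smooth on the positive definite cone. The function $\operatorname{tr}C-\log|C|$ has compact sublevel sets there, and by Itô's formula its drift is
$$k-\theta\operatorname{tr}C-\operatorname{tr}C^{-1}+\theta k+k(k+1),$$
which is bounded above. Hence (11) has a unique solution, which stays in a compact subset of the cone on each bounded time interval.

*Step 1: a moving average.* The hypotheses imply that $b\to\infty$. Fix $k$ and $T>\tau$. Extend the band graph to the vertices $1-b,\ldots,\lceil TN\rceil+1$, which leaves the law of $X_1,\ldots,X_p$ unchanged. Now $\nu_i=b$ for all $i\ge1$, and (2) and (4) remain valid. Define
$$U_i=\frac1N\sum_{j=0}^{b-1}(b-j)Y_{i-j}\qquad(i\ge0).$$
Then $N(U_i-U_{i-1})=bY_i-\sum_{j=1}^bY_{i-j}=b(Y_i-H_i)+I-\theta H_i$. By (2),
$$U_i-U_{i-1}=\frac1N(I-\theta H_i)+\frac bNH_i^{1/2}(\xi_i-I)H_i^{1/2}.\tag{A1}$$

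Both $U_{i-1}$ and $H_i$ are functions of $X_Q$ for the complete set $Q=\mathrm{pa}(i)$. In the representation of § 2·2,
$$U_{i-1}=C^{1/2}M_1C^{1/2},\qquad \frac1b\sum_{j\in Q}Y_j=C^{1/2}M_2C^{1/2},$$
where $M_1$ and $M_2$ are weighted averages of independent matrices $gg^{\mathrm T}$, with $g\sim N_k(0,I)$ and weights at most $2/b$. By Bernstein's inequality, $\|M_1-I\|+\|M_2-I\|\le b^{-1/4}$ except with probability $O\{\exp(-cb^{1/2})\}$, for some $c>0$. On this event, for large $b$, we have $\|C\|\le2\|U_{i-1}\|$ and
$$\|H_i-U_{i-1}\|\le3b^{-1/4}(1+\|U_{i-1}\|).\tag{A2}$$
There are $O(b^2)$ values of $i$, so with probability tending to one (A2) holds for all of them. The same representation shows that the common law of the $U_i$ tends to $\mathrm{IW}_k(\delta,I)$.

*Step 2: the diffusion limit.* Let $O_m$ be the set of symmetric matrices with all eigenvalues in $(1/m,m)$. Let $\varsigma_m$ be a bounded Lipschitz map of symmetric matrices that equals the square root on $O_{2m}$.

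Define $\tilde U$ to follow $U$ until the first $i$ for which $U_{i-1}\notin O_m$ or (A2) fails. From that step on, let it follow (A1) with $H_i$ replaced by $\tilde U_{i-1}$ in the drift and $H_i^{1/2}$ replaced by $\varsigma_m(\tilde U_{i-1})$.

As $b\to\infty$, the $\xi_i$ have bounded fourth moments, and their covariance tends to that of $\zeta_i\zeta_i^{\mathrm T}$. The latter is half the covariance of $B_1+B_1^{\mathrm T}$, while $b^2/N\to2$. Consider equation (11) with $\varsigma_m$ in place of the square root. The conditional mean and covariance of an increment of $\tilde U$, multiplied by $N$, differ by $o(1)$, uniformly, from the drift and covariance of this equation at $\tilde U_{i-1}$. The centred conditional fourth moments are $O(N^{-2})$.

The modified equation has Lipschitz coefficients. The martingale diffusion approximation theorem (Ethier & Kurtz, 1986, Theorem 7.4.1) therefore shows that $\tilde U_{\lfloor Nt\rfloor}$ converges weakly to its solution on $[0,T]$. With probability tending to one as $m\to\infty$, that solution stays in $O_m$ and coincides with the solution of (11). By Step 1 we conclude that $U_{\lfloor Nt\rfloor}$ converges weakly to $C_t$ on $[0,T]$, and that $C_t\sim\mathrm{IW}_k(\delta,I)$ for every $t$.

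By (A2), $\bar H\rightsquigarrow\bar C_{k,\tau}$, and by (4), $W\rightsquigarrow\bar C_{k,\tau}$. Lemma 1 now gives $\omega_p\rightsquigarrow\omega^\tau=(t;\Lambda^\tau_1,\Lambda^\tau_2,\ldots)$, where $S_k(\omega^\tau)$ is distributed as $\bar C_{k,\tau}$.

*Step 3: the trace.* Return to the vertices $1,\ldots,p$. Fix $m$ and put $d_i=E\sigma_{ii\mid\{1,\ldots,m\}}$. This is the expected sum of squares of the entries in row $i$ of $\Psi^{-1}$ that lie beyond column $m$. By Theorem 1, $d_i\le1/(\theta+m)$ for $i\le b+1$, and
$$d_i=\frac{1+\sum_{j=1}^bd_{i-j}}{\theta+b}\qquad(i>b+1\ge m).$$
Since $\sum_{j=1}^bj=N$, induction gives $d_i\le1/(\theta+m)+i/N$.

Divide $V$ into $L$ nearly equal intervals, and let $\mathcal A$ consist of the first $m$ vertices of each. Apply the bound on $d_i$ within each interval. By (5) and Fatou's lemma,
$$E\Bigl(t-\sum_{j\le mL}\Lambda_j^\tau\Bigr)\le\frac1{\theta+m}+\frac\tau L .$$
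Hence $t=\sum\Lambda^\tau_j$. Convergence in $\ell^1$, identity (12), the fact that it determines the law, and the statement for $k\to\infty$ now follow from Lemma 1 and its proof. All the $\Lambda_j^\tau$ are positive because every $\bar C_{k,\tau}$ is nonsingular.

Finally, let $\tau>0$ and $k=1$. The path of $C_t$ is not constant, so Jensen's inequality gives $E\exp(-\bar C_{1,\tau})<E\exp(-C_0)$. Thus $\Lambda^\tau$ and $\Lambda^0$ have different laws. □

The remaining proofs use a decay bound for band graphs. Suppose that $0\le f_i\le1$ for $i\le m$, and that $f_i=\sum_{h\in\mathrm{pa}(i)}f_h/(\theta+\nu_i)$ for $i>m$. Induction gives
$$f_i\le\Bigl(\frac b{\theta+b}\Bigr)^{(i-m)/b}\le e^{-\gamma(i-m)/N}\qquad(i>m),\tag{A3}$$
where $\gamma=\frac12\log(1+\theta)$.

*Proof of Proposition 4.* On a long interval containing $0,\ldots,b-1$, number the vertices $0,1,2,\ldots$ and then $-1,-2,\ldots$. We have $v_0=1$ and $\psi_{jj}v_j=-\sum_{h\in\mathrm{pa}(j)}\psi_{jh}v_h$. Hence $y_j=v_j^2$ satisfies
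$$y_j=\beta_j\sum_{h\in\mathrm{pa}(j)}y_h\qquad(j\ne0),\tag{A4}$$
where the $\beta_j$ are independent, each being a ratio of independent $\chi^2_1$ and $\chi^2_{\delta+\nu_j}$ variables. For $j=1,\ldots,b-1$ this is recursion (2) for a complete graph, with $k=1$ and with $\delta+1$ in place of $\delta$. Thus $y_1,\ldots,y_{b-1}$ have the joint law given in the proposition.

For $j\ge b$, let $\pi_j$ be the sum of $\beta_{j_1}\cdots\beta_{j_n}$ over all finite sequences $j=j_1<\cdots<j_n$ with steps at most $b$. Expanding (A4), we obtain
$$\sum_{j\ge b}y_j=\sum_{l=0}^{b-1}y_l\sum_{h=0}^l\pi_{b+h},\qquad\pi_j=\beta_j\Bigl(1+\sum_{h=1}^b\pi_{j+h}\Bigr).$$
The second equation is recursion (2) for the band graph, with $k=1$, read backwards.

The solution $Y_i$ of that recursion is the sum of two parts. One is the solution started from zero, which is a truncated path sum. The other is linear in the initial values, and its mean tends to zero by (A3). It follows that $(\pi_b,\ldots,\pi_{2b-1})$ has the law of $b$ consecutive terms $Y_i$, which is the law of $(z_{1h}^2/G_1)_{0\le h<b}$. For $b=1$ this is a perpetuity identity of the kind given by Chamayou & Letac (1991).

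The negative indices are treated in the same way and involve an independent set of $\beta_j$. This proves (13).

By Minkowski's inequality, $E(D_b/N)^q$ is bounded in $b$ for $1\le q<a$, which gives the uniform integrability. By the law of large numbers, $D_b/N\rightsquigarrow G_0^{-1}(G_1^{-1}+G_2^{-1})$ as $b\to\infty$. Direct integration gives
$$E(G_0^{1-a})=\frac{2^{1-a}\Gamma(3/2)}{\Gamma(a+1/2)},\qquad E\{(G_1^{-1}+G_2^{-1})^{a-1}\}=\frac{2^{1-a}\Gamma(a+1)}{\Gamma(a)^2}.$$
By the duplication formula, the product of these is $a/\Gamma(2a)$. □

Taking expectations in (A4) and applying (A3) on each side of the origin, we also find that
$$E\Bigl(\frac1N\sum_{|j|>LN}v_j^2\Bigr)\le ce^{-\gamma L},\tag{A5}$$
with $c$ independent of $b$ and $L$.

*Proof of Theorem 4.* We use blocking, and weighting by the size of one term, as in the theory of heavy-tailed time series (Davis & Hsing, 1995; Basrak & Segers, 2009). The independence (1) makes the estimates uniform in $b$.

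Write $\tau=p/N\to\infty$ and $s=s_p$. By Proposition 4, $m_b\asymp N^{a-1}$ and $s\asymp N\tau^{1/a}$. The tail function $\bar F(y)=\operatorname{pr}(1/\chi^2_\delta>y)$ satisfies
$$\bar F(y)\le c_0y^{-a},\qquad \bar F(y)\sim c_0y^{-a}\quad(y\to\infty),\qquad c_0=\{2^a\Gamma(a+1)\}^{-1},$$
and $s$ has been chosen so that $c_0m_bs^{-a}=1/p$.

Put $\eta=1/(2a^2)$, $n=\lfloor N\tau^\eta\rfloor$ and $\ell=\lfloor N\log^2\tau\rfloor$. Choose $q\in(1,a)$ so close to $a$ that $q>a(1-\eta)$ and $\eta q<(q+1-a)/a$. Then
$$n/s\to0,\qquad(n/s)^{q+1}=o(n/p),\qquad(p/n)(\ell/s)^q\to0 .\tag{A6}$$
By the inequalities of Minkowski and Markov, for fixed $\epsilon>0$ and any nonrandom set $\mathcal A$,
$$\operatorname{pr}(\operatorname{tr}\Sigma_{\mathcal A\mathcal A}>\epsilon s)=O\{(|\mathcal A|/s)^q\}.\tag{A7}$$

*Step 1: one block.* Let $\mathcal B$ be an interval of $n$ vertices. Write $t=\operatorname{tr}\Sigma_{\mathcal B\mathcal B}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_{\mathcal B\mathcal B}$. For $i\in\mathcal B$ write
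$$t=\sigma_{ii}D^{(i)}+T_i,\qquad D^{(i)}=\sum_{j\in\mathcal B}(\sigma_{ij}/\sigma_{ii})^2,\qquad T_i=\sum_{j\in\mathcal B}\sigma_{jj\mid\{i\}} .$$
By (1), $\sigma_{ii}$ is independent of $(D^{(i)},T_i)$. Also $D^{(i)}$ can be coupled with $D_b$ so that $D^{(i)}\le D_b$. For any event $\mathcal E$,
$$\operatorname{pr}(\mathcal E)=\sum_{i\in\mathcal B}E(\sigma_{ii}/t;\,\mathcal E).\tag{A8}$$
Since $T_i\le t$, independence together with (A6) and (A7) gives
$$\sum_{i\in\mathcal B}E(\sigma_{ii}/t;\,T_i>\epsilon s)\le\frac1{\theta\epsilon s}\sum_{i\in\mathcal B}\operatorname{pr}(T_i>\epsilon s)=o(n/p).\tag{A9}$$
Now $\mu_1\ge\sigma_{ii}D^{(i)}$, so that $t-\mu_1\le T_i$ for every $i$. By (A8) and (A9),
$$\operatorname{pr}(t-\mu_1>\epsilon s)=o(n/p).\tag{A10}$$

Let $y>\epsilon$. Using (A8), (A9) and $\sigma_{ii}/t\le1/D^{(i)}$, we obtain
$$\operatorname{pr}(t>ys)\le\sum_{i\in\mathcal B}E\Bigl[\frac1{D^{(i)}}\bar F\Bigl\{\frac{(y-\epsilon)s}{D^{(i)}}\Bigr\}\Bigr]+o\Bigl(\frac np\Bigr)\le\frac np\{(y-\epsilon)^{-a}+o(1)\}.$$
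Restricting the $i$th term of (A8) to the event $\{\sigma_{ii}D^{(i)}>ys,\ T_i\le\epsilon s\}$ gives the lower bound
$$\operatorname{pr}(t>ys)\ge\frac y{y+\epsilon}\sum_{i\in\mathcal B}E\Bigl\{\frac1{D^{(i)}}\bar F\Bigl(\frac{ys}{D^{(i)}}\Bigr);\,T_i\le\epsilon s\Bigr\}.$$
All but $o(n)$ of the vertices $i$ lie more than $\ell$ from both ends of $\mathcal B$. Uniformly over these, $(D_b-D^{(i)})/N$, $D^{(i)}/s$ and $T_i/s$ tend to zero in probability, by (A5), Proposition 4 and (A7). By uniform integrability, each corresponding expectation is $\{1+o(1)\}c_0m_b(ys)^{-a}$. Letting $\epsilon\to0$ and using (A10), we conclude that for every $y>0$
$$\operatorname{pr}(\mu_1>ys)=\{y^{-a}+o(1)\}\,n/p,\qquad\operatorname{pr}(\mu_2>ys)=o(n/p).\tag{A11}$$

For the eigenvectors, let $\mathcal E_L$ be the event that $\sum_{j\in\mathcal B,\,|j-i|>LN}\sigma_{jj}>2\epsilon s$ for every $i\in\mathcal B$. Let $D_L^{(i)}$ be the part of the sum $D^{(i)}$ with $|j-i|>LN$. On $\mathcal E_L$, each $i$ satisfies $T_i>\epsilon s$ or $\sigma_{ii}D_L^{(i)}>\epsilon s$. The argument for the upper bound gives
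$$\operatorname{pr}(\mathcal E_L)\le\frac np\Bigl[\frac{\max_iE\{(D_L^{(i)})^{a-1}\}}{\epsilon^am_b}+o(1)\Bigr].$$
By (A5) and uniform integrability,
$$\lim_{L\to\infty}\limsup_{p\to\infty}\,(p/n)\operatorname{pr}(\mathcal E_L)=0.\tag{A12}$$

*Step 2: independent blocks.* Use the natural numbering and put $A=\Psi^{-1}$, so that $\Sigma=AA^{\mathrm T}$. Let $\tilde A$ be obtained from $A$ by setting to zero the entries with $i-j>\ell$. For each $m$, the sequence $f_i=\theta E\sum_{j\le m}A_{ij}^2$ satisfies the hypotheses of (A3). Therefore
$$E\|A-\tilde A\|_F^2\le p\,\theta^{-1}e^{-\gamma\ell/N}=o(sn/p).\tag{A13}$$

Divide $V$ into consecutive intervals, alternately gaps of length $\ell$ and blocks of length $n$, starting with a gap. This gives $M\sim p/n$ pairs and a remainder of fewer than $n+\ell$ vertices. Let $A_0$ be obtained from $\tilde A$ by setting to zero all rows outside the blocks.

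The rows in the remainder have expected total sum of squares $O(n)=o(s)$. Rows of $\tilde A$ in different gaps are supported on disjoint sets of columns. The squared operator norm of all the gap rows together is thus at most the largest trace of $\Sigma$ on a gap, and this is $o_p(s)$ by (A6) and (A7). Hence
$$\|A-A_0\|=o_p(s^{1/2}).\tag{A14}$$

The entry $A_{ij}$ depends only on rows $j,\ldots,i$ of $\Psi$. The rows of $A_0$ in a block therefore depend only on the rows of $\Psi$ in that block and the preceding gap, and are supported on the corresponding columns. It follows that $\Sigma_0=A_0A_0^{\mathrm T}$ is block diagonal, with independent blocks.

By (A13), Markov's inequality and Weyl's inequality for singular values, the estimates (A11) hold uniformly for these $M$ blocks. The Poisson limit theorem for independent rare events now shows that the eigenvalues of $\Sigma_0/s$ converge to the Poisson process with mean $y^{-a}$ on $(y,\infty)$, for each $y>0$. Its ordered points are $P_j^{-1/a}$. By (A14), the largest eigenvalues of $\Sigma/s$ have the same limit.

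*Step 3: eigenvectors.* We have $\|\Sigma-\Sigma_0\|=o_p(s)$, and the limiting points are distinct. By the theorem of Davis & Kahan (1970), $u_j$ is within $o_p(1)$ of a unit eigenvector $u$ of $\Sigma_0$ that is supported on one block. Its eigenvalue $\mu$ satisfies $\mu/s\rightsquigarrow P_j^{-1/a}>0$, and $\mu\,u(h)^2\le(\Sigma_0)_{hh}\le\sigma_{hh}$ for all $h$.

If $\mathcal E_L$ occurs in no block, then $u$ has squared mass at most $2\epsilon s/\mu$ outside some interval of at most $2LN+1$ vertices. Choose first $\epsilon$ small and then $L$ large. The assertion follows from (A12), a union bound over the $M$ blocks, and $N\le b^2$. □

## References

Assiotis, T. (2019). Ergodic decomposition for inverse Wishart measures on infinite positive-definite matrices. *SIGMA* **15**, 067.

Banerjee, S. & Ghosal, S. (2014). Posterior convergence rates for estimating large precision matrices using graphical models. *Electron. J. Statist.* **8**, 2111–37.

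Basrak, B. & Segers, J. (2009). Regularly varying multivariate time series. *Stoch. Proces. Appl.* **119**, 1055–80.

Chamayou, J.-F. & Letac, G. (1991). Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theor. Prob.* **4**, 3–36.

Davis, C. & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Davis, R. A. & Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. *Ann. Prob.* **23**, 879–917.

Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* **68**, 265–74.

Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–317.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–75.

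Drogin, R. (2025). Localization of one-dimensional random band matrices. arXiv:2508.05802.

Erdős, L. & Riabov, V. (2025). The zigzag strategy for random band matrices. arXiv:2506.06441.

Ethier, S. N. & Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. New York: Wiley.

Fan, J. & Zou, G. (2026). Poisson statistics of one-dimensional random band matrices. arXiv:2609.23389.

Forrester, P. J. (1993). The spectrum edge of random matrix ensembles. *Nuclear Phys.* B **402**, 709–28.

Fyodorov, Y. V. & Mirlin, A. D. (1991). Scaling properties of localization in random band matrices: a σ-model approach. *Phys. Rev. Lett.* **67**, 2405–9.

Gautié, T., Bouchaud, J.-P. & Le Doussal, P. (2021). Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *J. Phys.* A **54**, 255201.

Ghosal, P. & Remy, G. (2026). Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices. arXiv:2611.15085.

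Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Oxford University Press.

Nelson, D. B. (1990). ARCH models as diffusion approximations. *J. Economet.* **45**, 7–38.

Olshanski, G. & Vershik, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Am. Math. Soc. Transl.* Ser. 2 **175**, 137–75.

Pitt, M. K. & Walker, S. G. (2005). Constructing stationary time series models using auxiliary variables with applications. *J. Am. Statist. Assoc.* **100**, 554–64.

Ramírez, J. A. & Rider, B. (2009). Diffusion at the random matrix hard edge. *Commun. Math. Phys.* **288**, 887–906.

Rider, B. & Valkó, B. (2016). Matrix Dufresne identities. *Int. Math. Res. Not.* **2016**, 174–218.

Roverato, A. (2000). Cholesky decomposition of a hyper inverse Wishart matrix. *Biometrika* **87**, 99–112.

Shcherbina, T. (2020). Characteristic polynomials for random band matrices near the threshold. *J. Statist. Phys.* **179**, 920–44.

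Sodin, S. (2010). The spectral edge of some random band matrices. *Ann. Math.* **172**, 2223–51.

Yau, H.-T. & Yin, J. (2025). Delocalization of one-dimensional random band matrices. arXiv:2501.01718.
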